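\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\rst}{\mathrm{rst}}
\newcommand{\size}{\mathrm{size}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Limited Preemption for Age of Job Minimization, With and Without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the age of job problem of Banerjee and Ulukus, in which a central server may interrupt any number of jobs and resume them later. We ask what is lost when a machine network can hold the progress of at most $d$ jobs. Suppose that service times have finite variance and that requests are frequent, meaning that each user's request probability $p$ and mean service time $m$ satisfy $p(m-1)\geq1$. For a network with $n$ users, fixed $d$, and a fixed number of machines, we show that the limit increases the optimal weighted age by a worst-case factor of $\Theta(n^{1/2^{d}})$. If the server may discard a job's progress and restart it with the same service time, the factor is $\Theta(n^{1/(d2^{d})})$, and knowing the service times in advance does not improve this order. When several networks share the server, the worst network determines the factor. In all three cases, for a fixed number of machines, $d=(1+o(1))\log_2\log_2 n$ is necessary and sufficient for a bounded factor. The upper bounds come from one \emph{stack policy}, and hold for arbitrary request probabilities with an additive term. Without restarts this term cannot be dropped, since infrequent requests can make the factor $\Omega(n)$ for every fixed $d$.
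\end{abstract}

\section{Introduction}
Edge servers that run latency-sensitive tasks, such as inference with task-specific large language models (LLMs), seldom know how long a job will take. Preemption prevents an unexpectedly long job from delaying everyone else. However, the state of an interrupted job must be kept somewhere. For an LLM this state is a key-value cache, and when memory runs out it has to be moved or recomputed~\cite{ni}.

Banerjee and Ulukus~\cite{bu} model such systems by a central server, several task-specific networks of machines, and users with unit-size buffers. They measure timeliness by the \emph{age of job}, the time for which a user's current job has been in its buffer. Their model differs from earlier job-assignment models in allowing preemptive-resume service, and it stores the progress of every interrupted job. A natural question is how much of this storage is needed.

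In this work, we allow a network with $n$ users to have at most $d$ \emph{open} jobs, i.e., jobs that are running or have stored progress. The \emph{price} of this limit is the worst-case ratio of the best weighted age under the limit to the optimum of~\cite{bu}. The worst case is over weights, finite-variance service time distributions, and request probabilities $p$ with $p(m-1)\geq1$, where $m$ is the mean service time. For fixed $d$ and a fixed number of machines, we prove that the price has the following order in $n$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccc|c}
 & $d=1$ & $d=2$ & $d=3$ & general $d$\\ \hline
no restarts & $n^{1/2}$ & $n^{1/4}$ & $n^{1/8}$ & $n^{1/2^d}$\\
restarts allowed & $n^{1/2}$ & $n^{1/8}$ & $n^{1/24}$ & $n^{1/(d2^d)}$
\end{tabular}
\end{center}
The second row is unchanged if the server learns each service time when the job arrives. For a single network with $d$ machines, the first row is also the price of forbidding preemption, and the second is the price of allowing preemption but forbidding resumption.

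Both rows are attained by a policy that keeps the open jobs in a stack. Each time the stack grows, the normalized rate of starting new jobs is squared, so the stack is rarely full. When restarts are allowed, a job is abandoned once it has run for a prescribed fraction of the time for which the preceding level had been occupied. It then waits at that level to start again. The lower bounds hold for all causal policies and use service time distributions with $d+1$ values. We also show that, without restarts, some condition on the request probabilities is necessary.

\section{Related Works}
The age of job was introduced in~\cite{bu}, following the age of job completion of~\cite{mitro}; see also the survey~\cite{survey}. The work in~\cite{bu} derived max-weight, net-gain, and Whittle-type policies and compared them numerically. It did not limit the number of open jobs.

In the age of information literature, deliberate waiting was shown to help under variable service times in~\cite{sun}, and this was extended to several sources in~\cite{bedewy}. Idling one of two servers was studied in~\cite{akar}. Constant-factor guarantees for randomized scheduling were obtained in~\cite{kadota,saurav,mixed}. From~\cite{kadota} we borrow two standard ideas: bounding the age through throughputs, and choosing users at random with fixed probabilities. Preemption under heavy tails was studied in~\cite{li}, where an interrupted update is replaced by a new one. In contrast, every job in our model must be completed, and a restarted job is as long as it was before.

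In queueing theory, spare servers~\cite{sv} and limited processor sharing~\cite{nair} are known to reduce the effect of long jobs on delay moments and tails. Memory-dependent preemption overheads were analyzed in~\cite{ni}. The idea of killing a job at a cutoff and restarting it in a queue with a larger cutoff is taken from the TAGS policy~\cite{tags}, whose cutoffs are fixed. Repeated squaring, and the $\log\log$ thresholds it produces, are familiar from batched bandits~\cite{batched}.

For a finite batch of jobs on one machine, kill-and-restart policies are within a constant factor of optimal for weighted completion time~\cite{kill} and for its norms~\cite{lossy}. Our results show that the age of job behaves differently: on one machine the loss can be of order $\sqrt n$. To our knowledge, neither row of the table was previously known.

\section{System Model and Problem Formulation}
We use the slotted model of~\cite{bu}. Network $i\in\{1,\dots,N\}$ has $M_i$ users, each with an initially empty unit-size buffer. A user of several networks is counted separately in each. At the beginning of every slot, user $j$ of network $i$ makes a request with probability $p_j^i>0$. The request becomes a job if the buffer is empty.

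The service times, or \emph{sizes}, in network $i$ are independent copies of a positive integer random variable $Y_i$, with $m_i=\E Y_i$ and $s_i=\E Y_i^2<\infty$. A job leaves at the end of the slot in which its progress reaches its size, and the server does not know the size beforehand. In each slot, at most $\bar M_i\geq1$ jobs of network $i$, and at most $\bar M\geq1$ jobs in total, receive one unit of service each.

The age of job $\Delta_j^i(t)$ is the number of slots since the buffered job arrived, and is $0$ if the buffer is empty. Thus, the sum of $2\Delta_j^i(t)+1$ over the first $y$ slots of a job's stay is $y^2$. For weights $w_j^i>0$, the cost of a policy $\pi$ is
\begin{align}
\Delta^{\pi}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\sum_{i,j}w_j^i\,\E_\pi[\Delta_j^i(t)].
\end{align}
We write $\Delta^*$ for the infimum over all causal, possibly randomized, preemptive-resume policies. This is the optimum in~\cite{bu}.

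\begin{definition}
A job is \emph{open} in a slot if it is served in that slot or has stored progress. Given integers $d_i\geq1$, we require that network $i$ has at most $d_i$ open jobs in every slot. The optimal cost under this requirement is denoted by
\begin{itemize}
\item $\Delta^{\keep}$, if progress is never discarded;
\item $\Delta^{\rst}$, if the server may reset a job's progress to zero, while the job keeps its age and its size;
\item $\Delta^{\size}$, if in addition each size is revealed on arrival.
\end{itemize}
\end{definition}

Clearly, $\Delta^{\size}\leq\Delta^{\rst}\leq\Delta^{\keep}$. We define
\begin{align}
g_{\keep}(d)=2^d,\qquad g_{\rst}(d)=g_{\size}(d)=d\,2^d .
\end{align}
We call $(N,\bar M,(M_i,\bar M_i,d_i)_i)$ the \emph{architecture}. An \emph{instance} specifies the weights, request probabilities, and size distributions. It is \emph{loaded} if $p_j^i(m_i-1)\geq1$ for all $i,j$. For $x\in\{\keep,\rst,\size\}$, the price $\mathcal P^x$ of an architecture is the supremum of $\Delta^x/\Delta^*$ over its loaded instances. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

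\section{A Convex Relaxation}
In this section, we bound $\Delta^*$ from below. We call a vector of \emph{targets} $(c_j^i)$ feasible if, for all $i$ and $j$,
\begin{align}\label{eq:feas}
c_j^i\geq\sqrt{s_i},\quad \sum_{j}\frac{m_i}{c_j^i}\leq\bar M_i,\quad \sum_{i,j}\frac{m_i}{c_j^i}\leq\bar M .
\end{align}
Let $\Gamma$ be the minimum of $\sum_{i,j}w_j^ic_j^i$ over this convex set, and let $W=\sum_{i,j}w_j^i/p_j^i$.

\begin{lemma}\label{lem:relax}
We have $\Gamma\leq2(\Delta^*+W)$. For a loaded instance, $W\leq4\Delta^*$.
\end{lemma}

\begin{proof}
Fix a preemptive-resume policy $\pi$ with finite cost, and drop the user's indices. Let $N_T$ jobs enter the user's buffer in slots $1,\dots,T$. Let the $l$th have size $Y^{(l)}$ and spend $T_l$ of these slots there. Choose a sequence of horizons along which, for every user,
\[
\frac{\E N_T}{T}\to\nu,\quad \frac{\E\sum_lT_l}{T}\to\beta,\quad \frac{\E\sum_{t\leq T}\Delta(t)}{T}\to a .
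\]
Then $\sum_{i,j}w_j^ia_j^i\leq\Delta^\pi$, and $\E\sum_lT_l^2/T\to2a+\beta$.

Only the last job can be unfinished. Hence, for every $h$, the user receives at least $\sum_l\min\{Y^{(l)},h\}-h$ units of service, and $\sum_lT_l^2\geq\sum_l\min\{Y^{(l)},h\}^2-h^2$. The event $\{N_T\geq l\}$ is independent of $Y^{(l)}$. We apply Wald's identity, let $T\to\infty$, and then let $h\to\infty$. This shows that the rates $\nu m$ satisfy the network and server capacity constraints, and that
\[
\beta\geq\nu m,\qquad 2a+\beta\geq\nu s .
\]
The Cauchy--Schwarz inequality, and the fact that an empty buffer is filled with probability $p$ in each slot, give
\[
\beta^2\leq\nu(2a+\beta),\qquad 1-\beta=\nu(1/p-1).
\]
In particular, $\nu>0$, and
\[
\frac1\nu-\frac1p+1=\frac\beta\nu\leq\sqrt{\frac{2a+1}{\nu}}\leq\frac{2a+1}{2}+\frac1{2\nu}.
\]
So $c=2(a+1/p)$ satisfies $1/\nu\leq c$ and $s\leq(2a+1)/\nu\leq c^2$. These targets are feasible, which proves the first claim.

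For a loaded instance, $1-\beta\leq\nu m\leq\beta$, so $\beta\geq1/2$. Then $2a\geq\beta(\beta/\nu-1)\geq(m-1)/2\geq1/(2p)$, which proves the second claim.
\end{proof}

\section{Stack Policy}
In this section, we construct a policy from feasible targets. It has a version without restarts ($x=\keep$) and a version with restarts ($x=\rst$).

\subsection{Description of the Policy}
The policy works in \emph{frames}, each consisting of one or more slots. We describe one network and drop its index. Let $n=M_i$ and $g=g_x$, and put
\[
\Lambda=\sum_j\frac1{c_j},\quad q_j=\frac1{\Lambda c_j},\quad \rho=\max\{1,m\Lambda\}.
\]
By (\ref{eq:feas}), $\rho\leq\bar M_i$. With $u=6n^{1/g(d)}$, define
\begin{align}\label{eq:param}
\alpha_r=\frac{\Lambda}{6\rho}\,u^{-2^{r-1}},\qquad \kappa_r=\frac1{16}\,u^{-(r+1)2^r}
\end{align}
for $1\leq r\leq d$, and let $\alpha_{d+1}=0$.

The network maintains a stack of $d$ first-come first-served queues, called levels $1,\dots,d$, whose entries are \emph{calls}. Let $D(t)$ be the highest nonempty level at the start of frame $t$, or $0$ if there is none. An \emph{$r$-period} starts in a frame in which a call enters level $r$ while levels $r,\dots,d$ are empty. It ends with the first frame after which these levels are empty again. If $D(t)\geq r$, let $e_r(t)$ be the number of frames of the current $r$-period that precede frame $t$. Otherwise, let $e_r(t)=0$.

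In frame $t$, the network takes the following steps.
\begin{enumerate}
\item With probability $\alpha_{D(t)+1}$, it makes a call, addressed to user $j$ with probability $q_j$. If that user has a job not claimed by an earlier call, the call claims it and takes its size. Otherwise, the call is a dummy, and the server draws its size from the distribution of $Y$.
\item The new call receives cutoffs $b_1,\dots,b_{D(t)+1}$. Without restarts, they are all infinite. With restarts,
\[
b_1=\infty,\qquad b_{r+1}=\lfloor\kappa_re_r(t)\rfloor .
\]
The call joins the highest of these levels whose cutoff is positive.
\item The first call in the highest nonempty level, say level $r$, receives one unit of service. If its progress reaches its size, it leaves. Otherwise, if its progress reaches its cutoff $b_r$, the progress is discarded and the call joins the end of level $r-1$.
\end{enumerate}

Calls are made in the first slot of the frame, after that slot's requests. If $B(t)$ networks have a call to serve in step 3, the frame lasts $\max\{1,\lceil B(t)/\bar M\rceil\}$ slots, and at most $\bar M$ of these calls are served in each slot. Service to a dummy is only simulated. The capacity constraints therefore hold. Only the first call of a level can have progress, so at most $d$ jobs are open.

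In Theorem~\ref{thm:upper}, we bound the age under this policy.

\begin{theorem}\label{thm:upper}
Let $x\in\{\keep,\rst\}$. For every instance and all feasible targets, the long-term average age of user $j$ of network $i$ under the stack policy is at most
\begin{align}\label{eq:peruser}
C\rho_i\,M_i^{1/g_x(d_i)}\,c_j^i .
\end{align}
Consequently,
\begin{align}\label{eq:upper}
\Delta^x\leq C\max_i\Big\{\bar M_iM_i^{1/g_x(d_i)}\Big\}(\Delta^*+W).
\end{align}
\end{theorem}

We prove the theorem in the next two subsections.

\subsection{From Frames to Slots}
An unclaimed job has never been served, so its size is independent of everything observed so far. We may therefore generate, independently for each network and frame, a uniform random variable that decides whether a call is made, an addressee, and a size. In frame time, the stacks of different networks are then independent. The evolution of a stack does not depend on the requests or on the addressees.

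Let $F_j(t)$ be the number of frames from frame $t$ up to the first frame $t'\geq t$ with a call to user $j$, counting both ends. Let $Z(t)$ be the number of frames that the call made in frame $t$ spends in the stack, with $Z(t)=0$ if no call is made. For a nonnegative process $G$, we write
\[
\langle G\rangle=\sup_{T\geq1}\frac1T\sum_{t=1}^T\E G(t).
\]

\begin{lemma}\label{lem:frames}
The long-term average age of user $j$ is at most $10\langle F_j\rangle+5q_j\langle Z^2\rangle$.
\end{lemma}

\begin{proof}
Periods are nested, so $e_{r+1}\leq e_r$. Also, $\kappa_{r+1}\leq\kappa_r/2$. Hence the cutoff of a call at least doubles at each restart. The total service that a call of size $Y$ receives in levels $r,\dots,d$ is therefore at most
\begin{align}\label{eq:work}
3\min\{Y,b_r\}.
\end{align}
Thus, the workload of a stack is dominated by that of a unit-rate queue with i.i.d.\ inputs, equal to $3Y$ with probability $\alpha_1$ and to $0$ otherwise. Started empty, this queue is stochastically increasing in time. So it is busy in any given frame with probability at most $3m\alpha_1\leq m\Lambda$.

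Let $B'(t)$ count the other networks that serve a call in frame $t$. By independence and (\ref{eq:feas}), its mean and variance are at most $\bar M$. Frame $t$ has at most $1+B'(t)/\bar M$ slots, and this bound has second moment at most $5$. Now condition on the calls of the user's own network. By the Cauchy--Schwarz inequality, any $h$ frames determined by these calls have a total length, in slots, whose second moment is at most $5h^2$.

A job that spends $y$ slots unclaimed and $z$ slots claimed contributes at most $(y+z)^2/2\leq y^2+z^2$ to the sum of the ages. Slots $1,\dots,T$ lie in frames $1,\dots,T$. Hence, over these slots, the claimed parts contribute at most $5q_j\sum_{t\leq T}\E Z(t)^2$ in expectation.

For the unclaimed parts, cut frames $1,\dots,T$ into intervals, starting a new interval at each call to user $j$. The unclaimed part of each job lies in one interval, and different jobs use different intervals. An interval of $h$ frames starting at $t$ satisfies $h^2\leq2\sum_{t'=t+1}^{t+h}F_j(t')$. So these parts contribute at most $10\sum_{t\leq T+1}\E F_j(t)$ in expectation.
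\end{proof}

\subsection{Analysis of One Stack}
Let $\mathcal F_t$ be the history of the stack before frame $t$, including the sizes of all earlier calls. Let $U_r(t)$ be the service that the calls present at the start of frame $t$ will still receive in levels $r,\dots,d$. Let $X_r(t)$ be the same quantity for the call made in frame $t$, or $0$ if there is none. Then $U_r(t)$ is $\mathcal F_t$-measurable, it is positive exactly when $D(t)\geq r$, and
\begin{align}\label{eq:lindley}
U_r(t+1)=[U_r(t)+X_r(t)-1]_+ .
\end{align}
Let $I_r(t)$ be the indicator of $D(t)\geq r$, and put
\begin{align}\label{eq:eps}
\epsilon_r=3m\alpha_r=\frac{m\Lambda}{2\rho}\,u^{-2^{r-1}}\leq\frac1{12}.
\end{align}
With restarts and $r\geq2$, let $\ell_r(t)=\kappa_{r-1}e_{r-1}(t)$. In all other cases, let $\ell_r(t)=s/m$. Since $\E\min\{Y,b\}^2\leq\min\{s,mb\}$, the bound (\ref{eq:work}) gives
\begin{align}
\E[X_r(t)\mid\mathcal F_t]&\leq\epsilon_rI_{r-1}(t),\label{eq:m1}\\
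\E[X_r(t)^2\mid\mathcal F_t]&\leq3\epsilon_r\ell_r(t)I_{r-1}(t).\label{eq:m2}
\end{align}

In Lemma~\ref{lem:busy}, we bound the remaining length of a period.

\begin{lemma}\label{lem:busy}
Condition on $\mathcal F_t$ and on the call made in frame $t$, including its size. Suppose that $V=U_r(t)+X_r(t)>0$, and let $\ell=\ell_r(t)$. The number $R$ of frames of the current $r$-period from frame $t$ onward satisfies
\[
\E[R^2+\ell R]\leq8(V^2+\ell V).
\]
\end{lemma}

\begin{proof}
Let $R'=\min\{R,h\}$. By (\ref{eq:lindley}), $R'\leq V+\sum_{t<t'<t+R'}X_r(t')$. Let $\Sigma$ be this sum after subtracting from each term its conditional mean. It is a stopped martingale with mean zero, and (\ref{eq:m1}) gives $R'\leq2(V+\Sigma)$. Hence $\E R'\leq2V$.

During the period, $\ell_r(t')\leq\ell+t'-t$. By (\ref{eq:eps}) and (\ref{eq:m2}),
\[
\E R'^2\leq4V^2+4\E\Sigma^2\leq4V^2+\E[\ell R'+R'^2/2].
\]
Thus $\E R'^2\leq8V^2+4\ell V$. Letting $h\to\infty$ completes the proof.
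\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Occupancy of the levels.} Each frame with $I_r(t)=1$ provides one unit of service in levels $r,\dots,d$. So (\ref{eq:m1}) gives $\langle I_r\rangle\leq\epsilon_r\langle I_{r-1}\rangle$, and
\begin{align}\label{eq:occ}
\langle I_r\rangle\leq\epsilon_1\cdots\epsilon_r\leq2^{-r}u^{1-2^r}.
\end{align}

\emph{Lengths of the periods.} Define $Q_r=\epsilon_r\langle\ell_rI_{r-1}\rangle$. By (\ref{eq:m1}) and (\ref{eq:m2}),
\begin{align}\label{eq:XQ}
\langle X_r^2+\ell_rX_r\rangle\leq4Q_r .
\end{align}
Let $\Phi_r(t)=L^2+\ell_r(t)L$ if an $r$-period of length $L$ starts in frame $t$, and $\Phi_r(t)=0$ otherwise. Over such a period, each of $e_r$ and $U_r$ sums to at most $L^2/2$. Lemma~\ref{lem:busy} and (\ref{eq:XQ}) therefore give
\begin{align}\label{eq:periods}
\langle\Phi_r\rangle\leq32Q_r,\quad \langle e_r\rangle\leq16Q_r,\quad\langle U_r\rangle\leq16Q_r .
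\end{align}
We claim that, for $1\leq r\leq d$,
\begin{align}\label{eq:Q}
Q_r\leq2^{-r}\Lambda s\,u^{1-g(r)}.
\end{align}
Without restarts, $Q_r\leq(s/m)\epsilon_1\cdots\epsilon_r$, and the claim follows from (\ref{eq:eps}). With restarts, the same argument covers $r=1$. For the induction step, (\ref{eq:param}), (\ref{eq:eps}), and (\ref{eq:periods}) give
\[
Q_{r+1}=\epsilon_{r+1}\kappa_r\langle e_r\rangle\leq\tfrac12u^{-(r+2)2^r}Q_r,
\]
and $r2^r+(r+2)2^r=(r+1)2^{r+1}$. This proves (\ref{eq:Q}). All targets are at least $\sqrt s$, so $\Lambda s\leq n\sqrt s\leq nc_j$. Since $u^{g(d)}\geq n$, we obtain
\begin{align}\label{eq:Qd}
Q_d\leq uc_j .
\end{align}

\emph{Time until a call.} Condition on $\mathcal F_t$, and let $r=\min\{D(t)+1,d\}$. Consider the $F'=\min\{F_j(t),h\}$ frames starting at $t$. In a frame with $U_r=0$, user $j$ is called with probability at least $\alpha_rq_j$. The expected number of such frames is thus at most $1/(\alpha_rq_j)$. By (\ref{eq:lindley}) and (\ref{eq:m1}), the expected number of the other frames is at most $U_r(t)+\epsilon_r\E[F'\mid\mathcal F_t]$. Our choice of $r$ gives $U_r(t)=U_d(t)$. Letting $h\to\infty$,
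\[
\E[F_j(t)\mid\mathcal F_t]\leq\frac2{\alpha_rq_j}+2U_d(t).
\]
Now $1/(\alpha_rq_j)=6\rho c_ju^{2^{r-1}}$. By (\ref{eq:occ}), (\ref{eq:periods}), and (\ref{eq:Qd}),
\begin{align}\label{eq:F}
\langle F_j\rangle\leq\sum_{r=1}^d\frac{2\langle I_{r-1}\rangle}{\alpha_rq_j}+32Q_d\leq56\rho uc_j .
\end{align}

\emph{Time in the stack.} Let $\chi_r(t)$ indicate that a call is made in frame $t$ and will finish in level $r$. This is determined by the call's size and cutoffs. Such a call leaves by the end of the current $r$-period. By Lemma~\ref{lem:busy} and (\ref{eq:XQ}),
\begin{align}\label{eq:Z1}
\langle Z^2\rangle\leq\sum_{r=1}^d\Big(64Q_r+16\big\langle\chi_r(U_r^2+\ell_rU_r)\big\rangle\Big).
\end{align}
If $\chi_r(t)U_r(t)>0$, then $r\leq D(t)<d$, and the size of the call exceeds its cutoff $b_{r+1}$. This cannot happen without restarts. With restarts, its conditional probability given $\mathcal F_t$ is at most $\alpha_{r+1}P(Y>\kappa_re_r(t))$. Over one $r$-period, these bounds sum to at most
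\[
\alpha_{r+1}\sum_{e\geq1}P(Y>\kappa_re)\leq\frac{\alpha_{r+1}m}{\kappa_r}\leq3u^{r2^r}.
\]
In a period of length $L$ starting in frame $t_0$, we have $U_r\leq L$ and $\ell_r\leq\ell_r(t_0)+L$. So $U_r^2+\ell_rU_r\leq2\Phi_r(t_0)$ throughout the period. By (\ref{eq:periods}) and (\ref{eq:Q}),
\[
\big\langle\chi_r(U_r^2+\ell_rU_r)\big\rangle\leq6u^{r2^r}\langle\Phi_r\rangle\leq192\cdot2^{-r}u\Lambda s .
\]
In both versions, (\ref{eq:Z1}) now gives $\langle Z^2\rangle\leq Cu\Lambda s$, and hence
\begin{align}\label{eq:Z}
q_j\langle Z^2\rangle\leq Cus/c_j\leq Cuc_j .
\end{align}

Lemma~\ref{lem:frames}, (\ref{eq:F}), and (\ref{eq:Z}) prove (\ref{eq:peruser}). Choosing targets that attain $\Gamma$ and applying Lemma~\ref{lem:relax} proves (\ref{eq:upper}).
\end{proof}

\section{Lower Bounds for All Policies}
In Theorem~\ref{thm:lower}, we show that neither exponent can be improved. The idea is that a policy with a small age must, for part of the time, have one job of each of $d+1$ different sizes open at once.

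\begin{theorem}\label{thm:lower}
For every architecture, every network $i$, and every $x\in\{\keep,\rst,\size\}$, there is an instance with all request probabilities equal to $1$ and all sizes at least $2$ such that
\[
\frac{\Delta^x}{\Delta^*}\geq\frac{M_i^{1/g_x(d_i)}}{Cd_i^2}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $x=\keep$ and $x=\size$. Write $d=d_i$ and $g=g_x(d)$.

If $M_i^{1/g}<256d$, let all sizes equal $2$. Revealing them gives no information, and a preemptive-resume policy can imitate a restarting one by skipping repeated work. So $\Delta^x\geq\Delta^*$, which is enough. Otherwise, let $\lambda$ be the largest power of two with $2\lambda\leq M_i^{1/g}$, and put $\theta=\lambda/(64d)\geq1$.

\emph{The instance.} Define $n\leq M_i$ and $H_1,\dots,H_d$ by
\begin{align*}
x=\keep:&\quad n=(2\lambda)^{2^d},& H_r&=4^{1-r}n^2,\\
x=\size:&\quad n=\lambda^{d2^d},& H_r&=\lambda^{-(r-1)2^r}n^2 .
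\end{align*}
Let $H_{d+1}=1$, which agrees with the second formula. All $H_r$ are powers of two, $H_1=n^2$, and $H_{r+1}\leq H_r/4$. Put $\eta_r=n^2/H_r^2$ if $x=\keep$, and $\eta_r=n^2H_{r+1}/H_r^2$ if $x=\size$. In both cases, substitution gives
\begin{align}\label{eq:eta}
\eta_r\leq\lambda^{-2^{r+1}},\qquad1\leq r\leq d .
\end{align}

In network $i$, a job has \emph{type} $r$ if its size is $2H_r$. Type $r\leq d$ has probability $1/(2H_r)$, and type $d+1$ has the remaining probability. Thus every type $r$ has probability at least $1/(2H_r)$. Also, $m_i\leq d+2$ and $s_i\leq4n^2+4$. We give weight $1$ to $n$ users of network $i$. Sizes in other networks equal $2$.

Give these $n$ users the target $2(d+2)n$. Give all other users targets so large that (\ref{eq:feas}) holds with its last sum at most $1$. Then $\rho=1$ in every network. Apply (\ref{eq:peruser}) without restarts, using stacks deep enough that the power of the number of users is at most $2$. If the weights of the other users are small enough, we obtain
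\begin{align}\label{eq:bench}
\Delta^*\leq Cdn^2 .
\end{align}

From now on, we count only the jobs of the $n$ users. Suppose that a policy in class $x$ has cost less than $\theta n^2/4$. Then, for every sufficiently large multiple $T$ of $4H_1$,
\begin{align}\label{eq:budget}
\sum_{t\leq T}\sum_{j}\E[2\Delta_j^i(t)+1]\leq\theta n^2T .
\end{align}
We derive a contradiction. Together with (\ref{eq:bench}) and $\lambda>M_i^{1/g}/4$, this proves the theorem.

\emph{Full blocks.} Put $H_0=T$. For $0\leq r\leq d+1$, divide slots $1,\dots,T$ into consecutive \emph{$r$-blocks} of length $H_r$. A type-$r$ job \emph{covers} an $r$-block under the following condition.
\begin{itemize}
\item For $x=\keep$: the job is first served in some slot $t$, and the block lies within slots $t+1,\dots,t+2H_r-1$.
\item For $x=\size$: the job is open throughout the block.
\end{itemize}
In both cases, a covering job is open throughout the block, so at most $d$ jobs cover a given block.

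The $0$-block is \emph{full}. For $r\geq1$, an $r$-block is full if it lies in a full $(r-1)$-block and is covered by a type-$r$ job. Let $\phi_r$ be the expected fraction of $r$-blocks that are full. Then $\phi_0=1$. Also, $\phi_{d+1}=0$, since a full $(d+1)$-block would have $d+1$ open jobs.

\emph{Many jobs pass through full blocks.} For $r\leq d$, let $A_r$ be the expected number of jobs that both arrive and finish in the first half of a full $r$-block. For each user, split every such half into the pieces occupied by single jobs. The buffers are never empty, so the expected total length of the pieces is $n\phi_rT/2$. Their expected number is at most $A_r+2n\phi_rT/H_r$.

A piece of length $y$ contributes at least $y^2$ to the sum in (\ref{eq:budget}). By the Cauchy--Schwarz inequality,
\[
(n\phi_rT/2)^2\leq\big(A_r+2n\phi_rT/H_r\big)\,\theta n^2T .
\]
It follows that
\begin{align}\label{eq:A}
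\frac{A_r}{T}\geq\frac{\phi_r^2}{4\theta}-\frac{2n\phi_r}{H_r}\geq\frac{\phi_r^2}{8\theta}-\frac{8\theta n^2}{H_r^2}.
\end{align}

\emph{The case $x=\keep$.} Whether a block is full is determined by the history before it and the sizes of the jobs opened before it. The size of a newly opened job is independent of this information and of the decision to open it. So, in expectation, at least $A_r/(2H_{r+1})$ jobs of type $r+1$ are opened in first halves of full $r$-blocks.

Any $2H_{r+1}-1$ consecutive slots contain an $(r+1)$-block, and $2H_{r+1}\leq H_r/2$. Hence each of these jobs covers an $(r+1)$-block inside the same $r$-block, and that block is full. Therefore,
\begin{align}\label{eq:keepstep}
\frac{d\phi_{r+1}T}{H_{r+1}}\geq\frac{A_r}{2H_{r+1}}.
\end{align}

\emph{The case $x=\size$.} Now fullness can depend on the jobs that arrive during the block, so we need a bound that holds for all blocks. Fix an $r$-block, and list the jobs arriving from its first slot onward in order of arrival, breaking ties by user. Their sizes are initial terms of an i.i.d.\ sequence. Let $S_l$ count type $r+1$ among its first $l$ terms, and let $\gamma$ be the probability of this type.

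The process $\exp(l\gamma/2-S_l)$ is a supermartingale, because $e^{\gamma/2}(1-\gamma+\gamma/e)\leq1$. Hence $\xi=\sup_{l\geq0}(l\gamma/2-S_l)$ satisfies $P(\xi>y)\leq e^{-y}$ and $\E\xi\leq1$. Whatever the number $l$ of arrivals in the first half of the block, at least $l\gamma/2-\xi$ of them have type $r+1$. Summing over the $T/H_r$ blocks, the expected number of such arrivals in first halves of full blocks is at least $A_r/(4H_{r+1})-T/H_r$.

If one of these jobs does not finish within its block, it contributes at least $H_r^2/4$ to the sum in (\ref{eq:budget}). So at most $4\theta n^2T/H_r^2$ of them fail to do so, in expectation. Every other one is open for at least $2H_{r+1}$ consecutive slots of its block, namely during its final attempt. It therefore covers a full $(r+1)$-block. Thus,
\begin{align}\label{eq:sizestep}
\frac{d\phi_{r+1}T}{H_{r+1}}\geq\frac{A_r}{4H_{r+1}}-\frac T{H_r}-\frac{4\theta n^2T}{H_r^2}.
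\end{align}

\emph{The recursion.} Combine (\ref{eq:A}) with (\ref{eq:keepstep}) or (\ref{eq:sizestep}). For $r=0$, this gives $4d\phi_1\geq1/(8\theta)-o(1)$ as $T\to\infty$. So $\phi_1\geq1/(64d\theta)=1/\lambda$ for large $T$. For $1\leq r\leq d$, using $H_r\leq\theta n^2$, it gives in both cases
\begin{align}\label{eq:rec}
4d\phi_{r+1}\geq\frac{\phi_r^2}{8\theta}-28\theta\eta_r .
\end{align}
Suppose that $\phi_r\geq\lambda^{1-2^r}$. By (\ref{eq:eta}) and $\lambda^2\geq448\theta^2$, we have $28\theta\eta_r\leq\phi_r^2/(16\theta)$. Then (\ref{eq:rec}) gives $\phi_{r+1}\geq\phi_r^2/\lambda\geq\lambda^{1-2^{r+1}}$. By induction, $\phi_{d+1}>0$, which is the desired contradiction.
\end{proof}

In Corollary~\ref{cor:price}, we collect the consequences for loaded instances.

\begin{corollary}\label{cor:price}
Let $x\in\{\keep,\rst,\size\}$.
\begin{enumerate}
\item For every architecture,
\[
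\max_i\frac{M_i^{1/g_x(d_i)}}{Cd_i^2}\leq\mathcal P^x\leq C\max_i\bar M_iM_i^{1/g_x(d_i)}.
\]
\item Consider one network with $n$ users and a fixed number $k=\bar M_1=\bar M$ of machines. As $n\to\infty$, the price is bounded if $d\geq\log_2\log_2n$. It is bounded only if $d\geq(1-o(1))\log_2\log_2n$.
\item For the same network, the worst-case ratio to $\Delta^*$ over loaded instances is $\Theta(n^{1/2^k})$ for the best non-preemptive policy. It is $\Theta(n^{1/(k2^k)})$ for the best policy that discards a job's progress whenever it interrupts the job.
\end{enumerate}
\end{corollary}

\begin{proof}
The instances of Theorem~\ref{thm:lower} are loaded. So part 1 follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, the bound $W\leq4\Delta^*$, and $\Delta^{\size}\leq\Delta^{\rst}$.

For part 2, $d\geq\log_2\log_2n$ gives $n^{1/g_x(d)}\leq2$. Conversely, a price of at most $P$ forces $\log_2n\leq d2^d\log_2(CPd^2)$.

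For part 3, both kinds of policy have at most $k$ open jobs, so the lower bounds apply with $d=k$. For the upper bounds, give each level of the stack its own machine. When the stack starts serving a call in a level, run that attempt without interruption until the job finishes or reaches its cutoff. The server learns each outcome no later than the stack needs it, so it can simulate the stack unchanged. Every claimed job finishes no later than its call leaves the simulated stack, and hence Lemma~\ref{lem:frames} still applies.
\end{proof}

\section{Infrequent Requests}
In Theorem~\ref{thm:light}, we show that $W$ cannot be dropped from (\ref{eq:upper}) for $x=\keep$.

\begin{theorem}\label{thm:light}
Consider one network with $n$ users of weight $1$, request probability $1/(6n)$, and $P(Y>y)=\frac1n(1-\frac1n)^{y-1}$ for integers $y\geq1$. If $d\leq n/40$, then
\[
\Delta^*\leq Cn,\qquad\Delta^{\keep}\geq\frac{n^2}{14\,(700d)^d}.
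\]
\end{theorem}

\begin{proof}
For the first bound, use one machine in rounds of three slots. The first slot serves the oldest job that has never been served. Each of the other two serves the oldest job with stored progress. A first service leaves a job unfinished with probability $1/n$, and each later service finishes it with probability $1/n$.

Let $K_1$ and $K_2$ count the jobs of the two kinds. Observe $K_1$ after the first slot of each round, and $K_2$ at the end of each round. Each is dominated by a recursion $K'=[K+\zeta]_+$ with i.i.d.\ increments. These are distributed as $\mathrm{Bin}(3n,\frac1{6n})-1$ and as $\mathrm{Bin}(1,\frac1n)-\mathrm{Bin}(2,\frac1n)$ with independent terms, respectively. Both satisfy $\E2^\zeta\leq1$, so the supermartingale maximal inequality gives $P(K\geq y)\leq2^{-y}$. Hence $\E[K_1^2+K_2^2]\leq C$ in every slot.

Given the present state, a job with stored progress stays for at most $3nK_2$ more slots in expectation. Any other job stays for at most $3K_1+\frac1n\cdot3n(K_1+K_2)$. So the remaining times of the jobs present have expected sum at most $Cn$. Over slots $1,\dots,T$, the sum of a job's ages is at most the sum of its remaining times. Thus $\Delta^*\leq Cn$.

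For the second bound, fix a policy and a slot $t$. Assign sizes to the jobs opened from slot $t$ onward, in order of opening, from an i.i.d.\ sequence independent of the requests. Split the beginning of this sequence into $d$ groups of $\lceil n/(40d)\rceil$ terms, which is at most $n/20$ terms in total. Since $P(Y>2n)\geq1/(16n)$, the probability that every group contains a size above $2n$ is at least $(1-e^{-1/(640d)})^d\geq(700d)^{-d}$.

On this event, at most $n/20$ jobs are opened in slots $t,\dots,t+2n-1$, since opening a job beyond these groups would make $d+1$ jobs open. So at most $n/20+d\leq3n/40$ jobs finish in these slots. Independently, the expected number of users that make a request in the first $n$ of these slots is at least $(1-e^{-1/6})n\geq6n/40$. Each such user without a completion has age at least $n$ in slot $t+2n$. The expected total age in that slot is therefore at least $\frac3{40}n^2(700d)^{-d}$, for every $t$.
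\end{proof}

\section{Conclusion}
We studied how many open jobs are needed to obtain the benefit of preemptive-resume service for the age of job. For loaded instances with finite-variance service times, a fixed limit $d$, and a fixed number of machines, the price is $\Theta(n^{1/2^d})$ without restarts. It is $\Theta(n^{1/(d2^d)})$ with restarts, whether or not the sizes are known. These are worst-case order results: the absolute constants are large, and the upper and lower bounds for a network differ by a factor of order $\bar M_id_i^2$. We did not determine the price under infrequent requests, beyond showing that it is $\Omega(n)$ for fixed $d$ without restarts.

\end{document}
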